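# Proximal Recursion with Nonconvex Interaction: Convergence up to the Sharp Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caluya and Halder compute the entropic Wasserstein proximal step for the Fokker–Planck equation by a scaling iteration that contracts the Thompson metric by a factor $r<1$. We extend their convergence theorem to the fully implicit step for the McKean–Vlasov equation. Here the optimization problem is nonconvex, and the iteration need not be a contraction. On a convex domain, we prove that it still has a unique fixed point and converges linearly from every initial guess, provided $q:=hM/(1+h\lambda)\in[0,1)$. In this condition $h$ is the time step, and $M,\lambda$ bound second derivatives of the potentials. The regularization, the temperature, the dimension and the size of the domain play no role in it. The asymptotic factor is at most $r+(1-r)q$, and both this factor and the threshold are sharp. The theorem persists on sufficiently fine point clouds. A damped iteration converges for every $h$ when the potentials are jointly convex. The main tool is a Prékopa–Leindler inequality for the optimal value of the entropic proximal step.

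## I. Introduction

Consider a large population of diffusing particles in $\mathbb R^n$, with drift potential $\psi$, symmetric interaction potential $\phi$ and inverse temperature $\beta>0$. Its density obeys the McKean–Vlasov equation

$$
\frac{\partial\rho}{\partial t}=\nabla\cdot\Big(\rho\,\nabla\Big(\psi+\int\phi(\cdot,y')\rho(y')\,dy'\Big)\Big)+\beta^{-1}\Delta\rho . \tag{1}
$$

For $\phi=0$ this is the Fokker–Planck–Kolmogorov (FPK) equation. The Jordan–Kinderlehrer–Otto (JKO) scheme [3], [4] advances (1) by a time step $h$ through a proximal minimization of the free energy in the Wasserstein metric. An entropic regularization of strength $\epsilon$ makes that minimization accessible to scaling algorithms [5].

For $\phi=0$, Caluya and Halder [1] perform the regularized step on a point cloud by iterating

$$
\boldsymbol z\mapsto\Big(\boldsymbol\xi\oslash\boldsymbol\Gamma^\top\big(\boldsymbol\varrho_{k-1}\oslash\boldsymbol\Gamma\boldsymbol z\big)\Big)^{r},\qquad r:=\frac1{1+\beta\epsilon/h}. \tag{2}
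$$

Here $\boldsymbol\Gamma$ is a Gaussian kernel matrix, $\boldsymbol\xi=e^{-\beta\boldsymbol\psi-1}$, and $\oslash$ is entrywise division. Their main result [1, Theorem 2] is that (2) is contractive in the Thompson metric, and so converges linearly to a unique fixed point. The same mechanism appears earlier in unbalanced transport [6]. Faster variants of scaling iterations have since been developed, for example in [7], [8]. All of these results concern convex problems.

With interaction, the proximal problem is in general not convex. The usual remedy is to freeze the interaction term at a known density [2], [9], [10]. The mirror descent analysis of scaling algorithms [11], [18] is available when convexity survives. If $M$ bounds the mixed second derivative of $\phi$ and $R$ is the diameter of the domain, Pinsker's inequality guarantees convexity for

$$
hMR^2\le 4(\epsilon+h/\beta). \tag{3}
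$$

However, the regularized scheme adds spurious diffusion unless $\epsilon/h\to0$ [12]. In that regime (3) becomes the high temperature condition $\beta MR^2\le4$, which a small time step cannot enforce.

For the unregularized step a small $h$ does suffice, because of convexity along generalized geodesics [4]. Baradat and Cherf [13] recently pointed out that no counterpart of this property was known for the entropic step. They obtained uniqueness of its minimizer only for restricted classes of free energies.

In this paper we prove such a counterpart for the free energy of (1) (Theorem 1 and Corollary 2). We then study (2) with $\boldsymbol\xi$ re-evaluated at the current density in each sweep. Our main result, Theorem 4, gives a unique fixed point and global linear convergence. On convex domains it replaces (3) by the sharp condition $hM<1+h\lambda$, where $\lambda\in\mathbb R$ is a semiconvexity constant. On point clouds the condition tends to this one as the mesh is refined. For $\phi=0$ there is no condition, and we recover the fixed point and the rate $r$ of [1]. Theorem 5 treats large time steps, and Section V proves sharpness.

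Two ideas are borrowed. Propagating convexity through scaling iterations by the Prékopa–Leindler and Hölder inequalities is due to Fathi, Gozlan and Prod'homme [14]; see also [15]. We apply it to three proximal problems at once. The passage from a Prékopa–Leindler inequality to a transport inequality is modeled on [16].

## II. Preliminaries

**Definition 1.** For probability measures $\nu,\nu'$, the Kullback–Leibler divergence is $\mathrm{KL}(\nu\|\nu'):=\int\log(d\nu/d\nu')\,d\nu$. For $p=1,2$, the Wasserstein distance is given by $W_p^p(\nu,\nu'):=\min_\kappa\int|y-y'|^p\,d\kappa$, where $\kappa$ ranges over couplings of $\nu$ and $\nu'$.

The divergence is jointly convex and weakly lower semicontinuous, and it decreases on taking marginals. The distance $W_1\le W_2$ equals the supremum of $\int f\,d(\nu-\nu')$ over 1-Lipschitz $f$ [17]. On a set of diameter $R$, Pinsker's inequality gives

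$$
\frac{4}{R^2}W_1^2(\nu,\nu')\le\|\nu-\nu'\|_1^2\le2\,\mathrm{KL}(\nu\|\nu'). \tag{4}
$$

**Definition 2 (Thompson metric).** Let $\mathcal K$ be the cone of positive Borel functions $z$ on a given set for which $\log z$ is bounded. It is complete under $d_{\rm T}(z,z'):=\sup|\log z-\log z'|$.

**Proposition 1** (see [16], [17]).

(i) *(Prékopa–Leindler.) Let $t\in(0,1)$, and let $u^0,u^1,u^t\ge0$ be measurable on $\mathbb R^n$. If $u^t((1-t)y^0+ty^1)\ge u^0(y^0)^{1-t}u^1(y^1)^t$ for all $y^0,y^1$, then $\int u^t\ge(\int u^0)^{1-t}(\int u^1)^t$.*

(ii) *(Talagrand.) If $\nu'$ has density proportional to $e^{-g}$ on a convex body and $g$ is $\alpha$-convex with $\alpha>0$, then $\mathrm{KL}(\nu\|\nu')\ge\frac\alpha2W_2^2(\nu,\nu')$ for all $\nu$.*

*Notations.* A function $g$ is $\alpha$-convex if $g-\frac\alpha2|\cdot|^2$ is convex. A convex body is a compact convex set with nonempty interior. We write $y^t:=(1-t)y^0+ty^1$ and

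$$
\gamma:=h/\beta,\qquad \sigma:=\epsilon+\gamma,\qquad\text{so that}\qquad r=\gamma/\sigma,\quad 1-r=\epsilon/\sigma .
$$

## III. JKO Canonical Form with Interaction

Let $\mu$ be the state at the previous time, a probability measure on a compact set $\mathcal X\subset\mathbb R^n$. The new state is sought as a density with respect to a finite measure $m$, whose support $\mathcal Y$ lies in a convex body $\Omega$. Two cases are of interest. In the *point cloud case*, $\mathcal Y$ is finite. In the *continuous case*, $m$ is Lebesgue measure on $\Omega$.

A *plan* is a probability measure $\pi=p(x,y)\,\mu(dx)\,m(dy)$ with first marginal $\mu$ and $\int\log p\,d\pi<\infty$. Its second marginal is written $\nu_\pi=\varrho\,m$, and we put $w(\pi,\pi'):=W_1(\nu_\pi,\nu_{\pi'})$. The fully implicit proximal step minimizes

$$
J(\pi):=\int\Big(\tfrac12|x-y|^2+\epsilon\log p\Big)d\pi+h\int\big(\psi+\beta^{-1}\log\varrho\big)d\nu_\pi+\frac h2B(\nu_\pi,\nu_\pi), \tag{5}
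$$

where $B(\nu,\nu'):=\iint\phi\,d\nu\,d\nu'$. For finite sets, counting measure $m$ and $\phi=0$, this is the regularized problem of [1] up to an additive constant.

We assume that $\psi,\phi$ are $C^2$ and that $\phi(y,y')=\phi(y',y)$. We fix constants $\lambda\in\mathbb R$ and $M,M_0\ge0$ such that, on $\Omega\times\Omega$,

$$
\nabla^2\psi(y)+\nabla_y^2\phi(y,y')\succeq\lambda I,\qquad\|\nabla_y\nabla_{y'}\phi\|_{\rm op}\le M,\qquad|\nabla_{y'}\phi|\le M_0 . \tag{6}
$$

The *mean field potential* $\Psi_\pi:=\psi+\int\phi(\cdot,y')\,\nu_\pi(dy')$ is then $\lambda$-convex. The dual formula for $W_1$ gives

$$
\|\Psi_\pi-\Psi_{\pi'}\|_\infty\le M_0\,w(\pi,\pi'),\qquad|B(\nu_1-\nu_2,\nu_3-\nu_4)|\le M\,W_1(\nu_1,\nu_2)\,W_1(\nu_3,\nu_4). \tag{7}
$$

For a continuous function $\Psi$, let $J_\Psi$ denote (5) with $(\psi,\phi)$ replaced by $(\Psi,0)$. This is the convex objective of an FPK step. Expanding the quadratic term in (5) and using (7), we get

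$$
\Big|\,J(\pi)-J(\pi')-\big(J_\Psi(\pi)-J_\Psi(\pi')\big)\Big|\le\frac{hM}2\,w(\pi,\pi')^2\qquad\text{for }\Psi=\Psi_{\pi'} . \tag{8}
$$

## IV. Main Results

### A. Conditions for Optimality

Let $\Gamma(x,y):=e^{-|x-y|^2/2\epsilon}$, and define

$$
(\Gamma z)(x):=\int\Gamma(x,y)z(y)\,m(dy),\qquad(\Gamma^*a)(y):=\int\Gamma(x,y)a(x)\,\mu(dx).
$$

Each $z$ in the cone $\mathcal K$ on $\mathcal Y$ defines a plan $\pi[z]$ with density $\Gamma(x,y)z(y)/(\Gamma z)(x)$. Its second marginal has density $\varrho[z]=z\,\Gamma^*(1/\Gamma z)$. The map (2) for the potential $\Psi$ is

$$
\theta_\Psi(z):=\Big(\frac{e^{-\beta\Psi-1}}{\Gamma^*(1/\Gamma z)}\Big)^r .
$$

We compare plans through the divergence

$$
D(\pi\|\pi'):=\epsilon\,\mathrm{KL}(\pi\|\pi')+\gamma\,\mathrm{KL}(\nu_\pi\|\nu_{\pi'}),
$$

which satisfies

$$
\sigma\,\mathrm{KL}(\nu_\pi\|\nu_{\pi'})\le D(\pi\|\pi')\le\sigma\,\mathrm{KL}(\pi\|\pi'). \tag{9}
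$$

The next proposition collects facts about the FPK step. Part (i) is the contraction theorem of [1], [6]. Part (iii) is the three-point inequality of mirror descent [11], [18].

**Proposition 2.** *Let $\Psi,\Psi'$ be continuous.*

(i) *The map $\theta_\Psi$ is $r$-Lipschitz in $d_{\rm T}$. Its unique fixed point $\hat z(\Psi)$ satisfies*
$$d_{\rm T}(\hat z(\Psi),\hat z(\Psi'))\le\tfrac h\epsilon\|\Psi-\Psi'\|_\infty .$$

(ii) *Let $\hat\pi(\Psi):=\pi[\hat z(\Psi)]$. For every plan $\pi$,*

$$
J_\Psi(\pi)=\min J_\Psi+D(\pi\|\hat\pi(\Psi)),\qquad\min J_\Psi=-\gamma-\epsilon\int\log\big(\Gamma\hat z(\Psi)\big)\,d\mu . \tag{10}
$$

(iii) *Let $\omega\in(0,1]$ and $z_+=z^{1-\omega}\theta_\Psi(z)^\omega$. For every plan $\pi$,*

$$
J_\Psi(\pi[z_+])+\frac\sigma\omega\mathrm{KL}(\pi\|\pi[z_+])\le J_\Psi(\pi)+\Big(\frac\sigma\omega-\epsilon\Big)\mathrm{KL}(\pi\|\pi[z]). \tag{11}
$$

*Proof.* The maps $\Gamma$ and $\Gamma^*$, inversion, and multiplication by a fixed positive function do not increase $d_{\rm T}$. The power $r$ multiplies it by $r$. Replacing $\Psi$ by $\Psi'$ moves $\theta_\Psi(z)$ by at most $r\beta\|\Psi-\Psi'\|_\infty$, and $r\beta/(1-r)=h/\epsilon$. This proves (i).

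By the definition of $z_+$,
$$-\frac\sigma\omega\log\frac{z_+}z=\epsilon\log z+\gamma\log\varrho[z]+h\Psi+\gamma .$$
Writing the two entropies in $J_\Psi(\pi)$ relative to $\pi[z]$ and $\varrho[z]$ therefore gives

$$
J_\Psi(\pi)=D(\pi\|\pi[z])-\frac\sigma\omega\int\log\frac{z_+}z\,d\nu_\pi-\gamma-\epsilon\int\log(\Gamma z)\,d\mu .
$$

The choice $z=\hat z(\Psi)$ yields (ii).

All plans have first marginal $\mu$. Hence $\int\log(z_+/z)\,d\nu_\pi$ differs from $\mathrm{KL}(\pi\|\pi[z])-\mathrm{KL}(\pi\|\pi[z_+])$ by a constant independent of $\pi$. It follows that

$$
J_\Psi(\pi)+\Big(\frac\sigma\omega\mathrm{KL}(\pi\|\pi[z])-D(\pi\|\pi[z])\Big)-\frac\sigma\omega\mathrm{KL}(\pi\|\pi[z_+])
$$

does not depend on $\pi$. At $\pi=\pi[z_+]$ it is at least $J_\Psi(\pi[z_+])$, by (9). Since $D\ge\epsilon\,\mathrm{KL}$, we obtain (iii). ∎

Suppose that $\pi'$ minimizes $J$. Applying (8) along segments issuing from $\pi'$ shows that $\pi'$ also minimizes the convex functional $J_{\Psi_{\pi'}}$. By (10), $\pi'=\pi[z]$ for a fixed point $z$ of the map

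$$
\theta(z):=\theta_{\Psi_{\pi[z]}}(z). \tag{12}
$$

Since $J$ is not convex, the converse requires proof.

### B. Algorithm

We iterate (12), with an optional damping $\omega\in(0,1]$.

> **Algorithm 1.** Given $z_0\in\mathcal K$, repeat for $\ell=0,1,\dots$
>
> 1. $u\leftarrow\Gamma^*(1/\Gamma z_\ell)$ and $\varrho_\ell\leftarrow z_\ell\,u$
> 2. $\Psi_\ell\leftarrow\psi+\int\phi(\cdot,y')\varrho_\ell(y')\,m(dy')$
> 3. $z_{\ell+1}\leftarrow z_\ell^{1-\omega}\big(e^{-\beta\Psi_\ell-1}/u\big)^{r\omega}$

We write $\pi_\ell:=\pi[z_\ell]$. On a point cloud, a sweep costs one matrix-vector product more than (2). It coincides with (2) when $\phi=0$ and $\omega=1$.

### C. Convexity Along Couplings

Theorem 1 and Corollary 2 concern the continuous case, with arbitrary $\mu$. For a continuous $V$ on $\Omega$, define

$$
E(V):=\min J_\Psi,\qquad\text{where}\quad V=\tfrac12|y|^2+h\Psi .
$$

Fix $t\in(0,1)$. We call a triple $(V^0,V^1,V^t)$ of continuous functions on $\Omega$ *admissible* if

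$$
V^t(y^t)\le(1-t)V^0(y^0)+tV^1(y^1)\qquad\text{for all }y^0,y^1\in\Omega .
$$

**Theorem 1.** *Every admissible triple satisfies $E(V^t)\le(1-t)E(V^0)+tE(V^1)$.*

*Proof.* We use the variable $g:=\frac12|y|^2-\epsilon\log z$, and set

$$
f(x):=\epsilon\log\int_\Omega e^{(x\cdot y-g(y))/\epsilon}dy,\qquad\tilde g(y):=\epsilon\log\int e^{(x\cdot y-f(x))/\epsilon}\mu(dx).
$$

Then $\epsilon\log\Gamma z=f-\frac12|x|^2$ and $\epsilon\log\Gamma^*(1/\Gamma z)=\tilde g-\frac12|y|^2$. Since $r\epsilon\beta=(1-r)h$, the map $\theta_\Psi$ becomes

$$
g\mapsto g_+:=(1-r)V+r\tilde g+r\epsilon . \tag{13}
$$

Run (13) for the three potentials, starting from the admissible triple $g^0=g^1=g^t=0$. Suppose that the current triple $(g^0,g^1,g^t)$ is admissible. Subtracting the linear function $x\cdot y$ from all three members preserves admissibility. Proposition 1(i), with the integrands extended by zero outside the convex set $\Omega$, then gives

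$$
f^t(x)\ge(1-t)f^0(x)+tf^1(x)\qquad\text{for every }x . \tag{14}
$$

Consequently
$$x\cdot y^t-f^t(x)\le(1-t)\big(x\cdot y^0-f^0(x)\big)+t\big(x\cdot y^1-f^1(x)\big).$$
Hölder's inequality with respect to $\mu$ now shows that $(\tilde g^0,\tilde g^1,\tilde g^t)$ is admissible. By (13), so is $(g^0_+,g^1_+,g^t_+)$.

By Proposition 2(i) the three sequences converge uniformly, so (14) holds at the three fixed points. There, (10) reads $E(V)=-\gamma+\int(\frac12|x|^2-f)\,d\mu$. Integrating (14) against $\mu$ completes the proof. ∎

The dual statement is our substitute for generalized geodesics. We write $J_0$ for $J_\Psi$ with $\Psi=0$.

**Corollary 2.** *Let $\pi^0,\pi^1$ be plans and let $t\in(0,1)$. There exist a coupling $\kappa$ of $\nu_{\pi^0}$ and $\nu_{\pi^1}$, and a plan $\pi^t$ whose second marginal is the law of $y^t$ under $\kappa$, such that*

$$
J_0(\pi^t)\le(1-t)J_0(\pi^0)+tJ_0(\pi^1)-\frac{t(1-t)}2\int|y^0-y^1|^2d\kappa . \tag{15}
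$$

*Proof.* Let
$$S(\nu):=\inf\{J_0(\pi):\nu_\pi=\nu\}-\int\tfrac12|y|^2d\nu .$$
Extended by $+\infty$, the functional $J_0$ is convex and weakly lower semicontinuous on the compact set of probability measures on $\mathcal X\times\Omega$ with first marginal $\mu$. So the infimum is attained when finite, and $S$ is convex and lower semicontinuous. Since $E(V)=\min_\nu\{S(\nu)+\int V\,d\nu\}$, the Fenchel–Moreau theorem gives $S(\nu)=\sup_V\{E(V)-\int V\,d\nu\}$.

Let $\kappa^t$ denote the law of $y^t$ under $\kappa$. The expression $E(V)-\int V(y^t)\,d\kappa$ is concave and continuous in $V$. It is affine and continuous in $\kappa$, which ranges over a compact convex set. The minimax theorem [19] gives

$$
\min_\kappa S(\kappa^t)=\sup_V\Big\{E(V)-\max_\kappa\int V(y^t)\,d\kappa\Big\}.
$$

By Kantorovich duality [17], the inner maximum is the infimum of $(1-t)\int V^0d\nu_{\pi^0}+t\int V^1d\nu_{\pi^1}$ over admissible triples $(V^0,V^1,V)$. For each such triple, Theorem 1 gives

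$$
E(V)-(1-t)\int V^0d\nu_{\pi^0}-t\int V^1d\nu_{\pi^1}\le(1-t)S(\nu_{\pi^0})+tS(\nu_{\pi^1}).
$$

Hence $S(\kappa^t)\le(1-t)S(\nu_{\pi^0})+tS(\nu_{\pi^1})$ for some $\kappa$. The identity $|y^t|^2=(1-t)|y^0|^2+t|y^1|^2-t(1-t)|y^0-y^1|^2$ turns this into (15). ∎

To treat point clouds and the continuous case together, we isolate the two inequalities needed for convergence.

**Definition 3.** A number $\Lambda>0$ is a *transport constant* if, for every mean field potential $\Psi$, every $z\in\mathcal K$ and every plan $\pi$,

$$
D(\pi\|\hat\pi(\Psi))\ge\frac\Lambda2\,w(\pi,\hat\pi(\Psi))^2, \tag{16a}
$$

$$
\sigma\,\mathrm{KL}(\pi\|\pi[\theta_\Psi(z)])\ge\frac\Lambda2\,w(\pi,\pi[\theta_\Psi(z)])^2 . \tag{16b}
$$

**Theorem 3.** *The following are transport constants. In* (b) *and* (c) *we assume $1+h\lambda>0$.*

(a) *For arbitrary $m$, the number $\Lambda=4\sigma/R^2$, where $R=\operatorname{diam}\Omega$.*

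(b) *In the continuous case, $\Lambda=1+h\lambda$.*

(c) *Let $\mathcal Y=\{y_1,\dots,y_N\}$. Suppose that $\Omega$ is partitioned into cells $\Omega_j$ of volume $m(\{y_j\})$, with $|y-y_j|\le\delta$ on $\Omega_j$. Put $G:=\max_{\mathcal X\times\Omega}|x-y|+h\max_{\Omega\times\Omega}|\nabla\psi+\nabla_y\phi|$. Then one may take*

$$
\Lambda=\bigg(\frac{e^{3G\delta\sigma/\epsilon^2}}{\sqrt{1+h\lambda}}+\frac\delta{\sqrt\sigma}\bigg)^{-2},
$$

*which tends to $1+h\lambda$ as $\delta\to0$.*

Cells of equal volume correspond to the counting measure used in [1], since rescaling $m$ changes $J$ only by a constant.

*Proof.* Part (a) follows from (4) and (9).

We prove (b) for every continuous $\lambda$-convex $\Psi$. Apply Corollary 2 with $\pi^0=\hat\pi(\Psi)$ and $\pi^1=\pi$. Adding the convexity inequality for $h\Psi$, integrated against $\kappa$, we obtain

$$
\min J_\Psi\le J_\Psi(\pi^t)\le(1-t)\min J_\Psi+tJ_\Psi(\pi)-\frac{1+h\lambda}2\,t(1-t)\,W_2^2(\nu_{\pi^0},\nu_\pi).
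$$

Dividing by $t$, letting $t\downarrow0$ and using (10) gives (16a).

For (16b), observe that $\tilde g$ is always convex, by Hölder's inequality. So $g_+$ in (13) is $(1-r)(1+h\lambda)$-convex. Under $\pi[\theta_\Psi(z)]$, the conditional law of $y$ given $x$ has density proportional to $e^{(x\cdot y-g_+)/\epsilon}$. Proposition 1(ii) applies to it with $\alpha=(1+h\lambda)/\sigma$. Integrating in $x$ and using the joint convexity of $W_2^2$ gives (16b).

For (c), identify functions on the cloud with functions constant on cells, and spread the mass at $y_j$ uniformly over $\Omega_j$. This leaves all divergences unchanged. Primes denote cloud objects, and unprimed objects refer to the continuous problem with the same $\Psi$.

Put $\eta:=G\delta/\epsilon$. The logarithms of the two kernels differ by at most $\eta$. Using $r\le1$ and $r\beta\le h/\epsilon$, we get $d_{\rm T}(\theta'_\Psi(z),\theta_\Psi(z))\le2\eta$ for every $z$ constant on cells. By contraction, $d_{\rm T}(\hat z'(\Psi),\hat z(\Psi))\le2\eta/(1-r)$.

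Let $\bar\pi'$ be the reference plan in (16a) or (16b) for the cloud, and let $\bar\pi$ be its continuous counterpart. Let $\mathcal D$ stand for $D$ or $\sigma\mathrm{KL}$, respectively. The logarithms of the densities of these two plans differ by at most $2\eta+4\eta/(1-r)$. Thus
$$\bar\pi\ge c\,\bar\pi',\qquad c:=e^{-6\eta/(1-r)}=e^{-6G\delta\sigma/\epsilon^2}.$$

For a cloud plan $\pi$, the measure $\tilde\pi:=c\pi+(\bar\pi-c\bar\pi')$ is therefore a continuous plan. Joint convexity gives $\mathcal D(\tilde\pi\|\bar\pi)\le c\,\mathcal D(\pi\|\bar\pi')$. Moreover $\tilde\pi-\bar\pi=c(\pi-\bar\pi')$. By (b), the $W_1$ distance between the spread second marginals of $\pi$ and $\bar\pi'$ is at most

$$
\sqrt{\frac{2\,\mathcal D(\pi\|\bar\pi')}{c\,(1+h\lambda)}} .
$$

The average of a 1-Lipschitz function over $\Omega_j$ is within $\delta$ of its value at $y_j$. Undoing the spreading thus adds at most $\delta\|\nu_\pi-\nu_{\bar\pi'}\|_1$ to the distance. By (4) and (9), this is at most $\delta\sqrt{2\mathcal D(\pi\|\bar\pi')/\sigma}$. Adding the two bounds proves (c). ∎

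### D. Convergence

Define the *gap* of a plan by

$$
\operatorname{gap}(\pi):=J_{\Psi_\pi}(\pi)-\min J_{\Psi_\pi}=D(\pi\|\hat\pi(\Psi_\pi)).
$$

The following proposition converts descent of $J$ into convergence in the Thompson metric.

**Proposition 3.** *Suppose that, for some $a,b>0$, the iterates of Algorithm 1 satisfy*

$$
J(\pi_\ell)-J(\pi_{\ell+1})\ge\frac a2\,w(\pi_\ell,\pi_{\ell+1})^2,\qquad J(\pi_\ell)-\inf J\le b\operatorname{gap}(\pi_\ell). \tag{17}
$$

*Put $s:=\omega(1-r)$, $\chi:=\dfrac{\sigma b\,h^2M_0^2}{a\,s\,\epsilon^2}$ and $\tau:=1-\dfrac s{1+\chi}$. Then $z_\ell$ converges to a fixed point $\bar z$ of $\theta$, and*

$$
d_{\rm T}(z_\ell,\bar z)\le\frac{4\,\tau^{\ell/2}}{(1-\tau)^2}\,d_{\rm T}(z_0,z_1). \tag{18}
$$

*Proof.* Let $d_\ell:=d_{\rm T}(z_\ell,\hat z(\Psi_\ell))$ and $A:=hM_0/\epsilon$. By Proposition 2(i), $d_{\rm T}(z_{\ell+1},\hat z(\Psi_\ell))\le(1-s)d_\ell$. With (7), this gives $d_{\ell+1}\le(1-s)d_\ell+A\,w(\pi_\ell,\pi_{\ell+1})$. Convexity of the square and (17) yield

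$$
d_{\ell+1}^2\le(1-s)d_\ell^2+\frac{2A^2}{as}\big(J(\pi_\ell)-J(\pi_{\ell+1})\big).
$$

Hence $e_\ell:=d_\ell^2+\frac{2A^2}{as}(J(\pi_\ell)-\inf J)$ satisfies $e_{\ell+1}\le e_\ell-s\,d_\ell^2$.

The conditional laws of $\hat\pi(\Psi_\ell)$ given $x$ are exponential tilts of those of $\pi_\ell$ by a function with values in $[-d_\ell,d_\ell]$. Hoeffding's lemma gives $\mathrm{KL}(\pi_\ell\|\hat\pi(\Psi_\ell))\le d_\ell^2/2$, so $\operatorname{gap}(\pi_\ell)\le\sigma d_\ell^2/2$. By (17), $e_\ell\le(1+\chi)d_\ell^2$. It follows that $e_{\ell+1}\le\tau e_\ell$ and $d_\ell^2\le(1+\chi)\tau^\ell d_0^2$.

Finally, $d_{\rm T}(z_\ell,z_{\ell+1})\le2d_\ell$ and $d_0\le d_{\rm T}(z_0,z_1)/s$. Summing the geometric series shows that $z_\ell$ is a Cauchy sequence and gives (18). The limit is a fixed point because $\theta$ is continuous. ∎

We can now state the main result.

**Theorem 4.** *Let $\Lambda$ be a transport constant, for instance one from Theorem 3, and suppose that*
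$$q:=hM/\Lambda<1 .$$
*Run Algorithm 1 with $\omega=1$ from any $z_0\in\mathcal K$.*

(i) *The map $\theta$ has a unique fixed point $z^{\rm opt}$. The plan $\pi^{\rm opt}:=\pi[z^{\rm opt}]$ is the unique minimizer of $J$, and every plan satisfies*
$$J(\pi)-J(\pi^{\rm opt})\ge(1-q)\,D(\pi\|\pi^{\rm opt}).$$

(ii) *The values $J(\pi_\ell)$ are nonincreasing, and (18) holds with*
$$\bar z=z^{\rm opt},\qquad s=1-r,\qquad \chi=\frac{\sigma^2h^2M_0^2}{\epsilon^3(1-q)^2\Lambda}.$$

(iii) *The asymptotic rate satisfies*
$$\limsup_{\ell\to\infty}d_{\rm T}(z_\ell,z^{\rm opt})^{1/\ell}\le r+(1-r)q .$$

(iv) *The quantity $\mathcal E_\ell:=\sigma\,\mathrm{KL}(\pi^{\rm opt}\|\pi_\ell)+\frac\Lambda4w(\pi_\ell,\pi^{\rm opt})^2$ satisfies*
$$\mathcal E_{\ell+1}\le\max\{r,4q^2\}\,\mathcal E_\ell\qquad\text{for all }\ell\ge0 .$$

Part (iv) is informative for $q<1/2$. When $q\le\sqrt r/2$, it gives decay of $\mathcal E_\ell$ by the factor $r$ from the first sweep on. In the continuous case with $\epsilon\le h/\beta$, this holds whenever $3hM\le1+h\lambda$.

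*Proof.* *Step 1: descent.* Use (11) with $\Psi=\Psi_\ell$, $z=z_\ell$ and $\pi=\pi_\ell$, followed by (8) and (16b):

$$
J(\pi_\ell)-J(\pi_{\ell+1})\ge\sigma\,\mathrm{KL}(\pi_\ell\|\pi_{\ell+1})-\frac{hM}2w(\pi_\ell,\pi_{\ell+1})^2\ge\frac{(1-q)\Lambda}2\,w(\pi_\ell,\pi_{\ell+1})^2 .
$$

*Step 2: the gap controls the objective.* For a plan $\pi$, let $X:=D(\pi\|\hat\pi(\Psi_\ell))^{1/2}$ and $Y:=\operatorname{gap}(\pi_\ell)^{1/2}$. By (16a) and the triangle inequality, $\frac\Lambda2w(\pi,\pi_\ell)^2\le(X+Y)^2$. Then (8) and (10) give

$$
J(\pi)-J(\pi_\ell)\ge X^2-Y^2-q(X+Y)^2\ge-\frac{Y^2}{1-q},
$$

where the last step minimizes over $X$. So (17) holds with $a=(1-q)\Lambda$ and $b=1/(1-q)$. By Proposition 3, the iterates converge to a fixed point.

*Step 3: uniqueness.* Let $\bar z$ be any fixed point, and let $\bar\pi=\pi[\bar z]$. Then $\bar z=\hat z(\Psi_{\bar\pi})$. By (8), (10) and (16a),

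$$
J(\pi)-J(\bar\pi)\ge D(\pi\|\bar\pi)-\frac{hM}2w(\pi,\bar\pi)^2\ge(1-q)D(\pi\|\bar\pi).
$$

Thus $\bar\pi$ is the unique minimizer, and it determines $\bar z$. This proves (i) and (ii).

*Step 4: the asymptotic rate.* For $\ell\ge1$ the iterates are continuous. The map $\log z\mapsto\log\theta(z)$ is Fréchet differentiable on $C(\mathcal Y)$. Let $\nu$ be the second marginal of $\pi^{\rm opt}$. With expectations taken under $\pi^{\rm opt}$, define

$$
Pv(x):=\mathbb E[v(y)\,|\,x],\quad Tv(y):=\mathbb E[Pv(x)\,|\,y],\quad U:=I-T,\quad\Phi v:=\int\phi(\cdot,y')v(y')\,\nu(dy').
$$

The derivative of $\log\varrho[z]$ with respect to $\log z$ at $z^{\rm opt}$ is $U$. The derivative of the iteration is therefore

$$
\mathcal A=rT-\frac h\sigma\,\Phi U . \tag{19}
$$

The operators $T$ and $\Phi$ have continuous symmetric kernels with respect to $\nu$. Hence $\mathcal A$ is compact on $C(\mathcal Y)$, and its nonzero spectrum consists of eigenvalues. In $L^2(\nu)$ we have $T=P^*P$ and $0\preceq U\preceq I$.

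For real continuous $v$ and small $|u|$, consider the plan $\big(1+u(v(y)-Pv(x))\big)\pi^{\rm opt}$. Its second marginal is $(1+u\,Uv)\nu$. Its divergence $D$ from $\pi^{\rm opt}$ equals
$$\frac{u^2}2\big(\epsilon\langle v,Uv\rangle+\gamma\|Uv\|^2\big)+O(u^3),$$
with inner products in $L^2(\nu)$. Combining (7) with (16a) and letting $u\to0$, we obtain

$$
h\,|\langle\Phi Uv,Uv\rangle|\le q\big(\epsilon\langle v,Uv\rangle+\gamma\|Uv\|^2\big). \tag{20}
$$

The operators are real and symmetric, so (20) extends to complex $v$ by treating real and imaginary parts separately.

Let $\mathcal Av=\zeta v$ with $v\ne0$. If $\langle v,Uv\rangle=0$, then $Uv=0$ and $\zeta=r$. Otherwise normalize $\langle v,Uv\rangle=1$, and put $c:=\|Uv\|^2\le1$. Pairing the eigenvalue equation with $Uv$ and using (20) gives

$$
|\zeta|\le r(1-c)+q(1-r+rc)\le r+(1-r)q .
$$

This bounds the spectral radius of $\mathcal A$. In a suitable equivalent norm, the operator norm of $\mathcal A$ is arbitrarily close to its spectral radius. Since $z_\ell\to z^{\rm opt}$, differentiability gives (iii).

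*Step 5: the estimate for each sweep.* Put $w_\ell:=w(\pi_\ell,\pi^{\rm opt})$. By (10), (16a) and (7),

$$
\begin{aligned}
J_{\Psi_\ell}(\pi_{\ell+1})-J_{\Psi_\ell}(\pi^{\rm opt})&=D(\pi_{\ell+1}\|\pi^{\rm opt})+hB(\nu_{\pi_\ell}-\nu,\nu_{\pi_{\ell+1}}-\nu)\\
&\ge\frac\Lambda2w_{\ell+1}^2-q\Lambda\,w_\ell w_{\ell+1}\ \ge\ \frac\Lambda4w_{\ell+1}^2-q^2\Lambda\,w_\ell^2 .
\end{aligned}
$$

By (11), the left side is at most $r\sigma\,\mathrm{KL}(\pi^{\rm opt}\|\pi_\ell)-\sigma\,\mathrm{KL}(\pi^{\rm opt}\|\pi_{\ell+1})$. Rearranging gives (iv). ∎

Under a joint convexity assumption, damping removes the restriction on $M$.

**Theorem 5.** *In the continuous case, suppose that $\psi(y)+\psi(y')+\phi(y,y')$ is $\lambda_*$-convex on $\Omega\times\Omega$, with $\Lambda:=1+h\lambda_*>0$. Let $q:=hM/\Lambda$, which may be arbitrarily large.*

*Then $\theta$ has a unique fixed point $z^{\rm opt}$, its plan $\pi^{\rm opt}$ is the unique minimizer of $J$, and*

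$$
J(\pi)-J(\pi^{\rm opt})\ge\frac\Lambda2\,W_2^2(\nu_\pi,\nu_{\pi^{\rm opt}}). \tag{21}
$$

*Run Algorithm 1 with $\omega=1/(1+q)$ from $z_0=\theta(z)$, for any $z\in\mathcal K$. Then (18) holds with $\bar z=z^{\rm opt}$, $a=\Lambda$ and $b=1+q$.*

In particular, every $h>0$ is allowed when $\psi$ is convex and $\phi$ is an even convex function of $y-y'$.

*Proof.* We may take $\lambda=\lambda_*$ in (6). By (13), $g_0$ is $(1-r)\Lambda$-convex. A damped sweep replaces $g$ by $(1-\omega)g+\omega g_+$, which preserves this property. The proof of (16b) therefore gives $\sigma\,\mathrm{KL}(\pi_\ell\|\pi_{\ell+1})\ge\frac\Lambda2w(\pi_\ell,\pi_{\ell+1})^2$. By (11) and (8), the first inequality in (17) holds with $a=\Lambda/\omega-hM=\Lambda$.

Let $\pi^0,\pi^1$ be any plans. Take $\kappa$ and $\pi^t$ from Corollary 2, and put $d^2:=\int|y^0-y^1|^2d\kappa$. Integrate the joint convexity inequality against $\frac h2\,\kappa\otimes\kappa$ and add (15):

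$$
J(\pi^t)\le(1-t)J(\pi^0)+tJ(\pi^1)-\frac\Lambda2\,t(1-t)\,d^2 .
$$

Since $w(\pi^t,\pi^0)\le td$, (8) gives $J(\pi^t)\ge J(\pi^0)-\operatorname{gap}(\pi^0)-\frac{hM}2t^2d^2$. Combining the two, for $0<t<1/(1+q)$,

$$
J(\pi^1)-J(\pi^0)\ge-\frac{\operatorname{gap}(\pi^0)}t+\frac\Lambda2\big(1-(1+q)t\big)W_2^2(\nu_{\pi^0},\nu_{\pi^1}).
$$

Letting $t\uparrow1/(1+q)$ gives the second inequality in (17) with $b=1+q$. So Proposition 3 applies.

The plan of any fixed point has zero gap, and letting $t\downarrow0$ gives (21) for it. Hence all fixed points and all minimizers share one second marginal, and thus one mean field potential $\Psi$. By Section IV-A they equal $\hat z(\Psi)$ and $\hat\pi(\Psi)$, respectively. ∎

The constant in (15) does not depend on the domain. This lets us pass to the whole space, which is the setting of [13].

**Corollary 6.** *Corollary 2 holds with $\mathcal X=\Omega=\mathbb R^n$ for plans with finite second moments. If the joint convexity assumption of Theorem 5 holds on $\mathbb R^n\times\mathbb R^n$ with $1+h\lambda_*>0$, then $J$ has at most one minimizer of finite value among such plans.*

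*Proof.* Choose balls $\Omega_j\uparrow\mathbb R^n$ and compact sets $\mathcal X_j$ with $\mu(\mathcal X_j)\ge1-2^{-j}$, such that the conditional laws of $\pi^0$ and $\pi^1$ given any $x\in\mathcal X_j$ assign mass at least $1-2^{-j}$ to $\Omega_j$. Condition $\mu$ on $\mathcal X_j$, and condition these laws on $\Omega_j$.

The resulting plans and their marginals have densities with respect to the original ones that are bounded by $4$ and tend to $1$ almost everywhere. The original $\log p$ and $\log\varrho$ are integrable, because entropies and second moments are finite. By dominated convergence, the second moments and the values of $J_0$ converge.

Apply Corollary 2 for each $j$. The couplings and the interpolating plans have uniformly integrable second moments, so they converge in $W_2$ along a subsequence. Writing the entropies relative to a Gaussian measure in $y$ shows that $J_0$ is lower semicontinuous under this convergence. Thus (15) passes to the limit.

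For two minimizers, the first display in the proof of Theorem 5 forces $d=0$. Their second marginals then agree, and strict convexity of $\int\log p\,d\pi$ makes the plans equal. ∎

## V. Examples

The following examples establish sharpness. In all of them $n=1$, $\Omega=[-L,L]$, $\psi(y)=\lambda y^2/2$ and $\phi(y,y')=-Myy'$, with $1+h\lambda>0$. Up to a change of $\psi$, this is the attractive interaction $\frac M2(y-y')^2$.

### A. The Step Size Threshold

Take the continuous case with $\mu=\delta_0$, and let $\bar y_\ell$ be the mean of $\varrho_\ell$. In (13) the function $\tilde g$ is constant, so

$$
\varrho_{\ell+1}(y)\propto\exp\Big(-\frac{(1+h\lambda)y^2/2-hM\bar y_\ell\,y}\sigma\Big).
$$

The map $\bar y_\ell\mapsto\bar y_{\ell+1}$ is continuous, odd and bounded. Its slope at zero is $hM/\sigma$ times the variance of a truncated Gaussian. As $L\to\infty$, this slope tends to $q=hM/(1+h\lambda)$.

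Hence, for every $q>1$ and all $\epsilon,\beta$, there are at least three fixed points once $L$ is large. The threshold in Theorem 4 therefore cannot be raised. Here $\lambda_*=\lambda-M$, so $q>1$ is equivalent to $1+h\lambda_*<0$. The threshold in Theorem 5 is thus sharp as well.

On the two-point cloud $\mathcal Y=\{-L,L\}$ with equal weights, the recursion becomes $\bar y_{\ell+1}=L\tanh(hML\bar y_\ell/\sigma)$. It has three fixed points exactly when $hML^2>\sigma$. So Theorem 3(a) is optimal for general clouds, and some mesh condition is needed in Theorem 3(c).

### B. Failure of Contraction

Return to the continuous case with $\mu=\delta_0$, and let $z_u(y):=e^{y^2/2\epsilon+uy}$. Then $d_{\rm T}(z_u,z_0)=|u|L$. The mean of $\varrho[z_u]$ is $uL^2/3+O(u^3)$, and $(\Gamma z_u)(0)=2L+O(u^2)$. Therefore

$$
\lim_{u\to0}\frac{d_{\rm T}(\theta(z_u),\theta(z_0))}{d_{\rm T}(z_u,z_0)}=\frac{r\beta ML^2}3 .
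$$

This is unbounded in $L$, however small $q>0$ may be. The contraction statement of [1] is thus false with interaction, although its conclusions hold by Theorem 4.

### C. The Asymptotic Factor

Take the continuous case with $\lambda=0$, $q=hM<1$ and $\mu$ uniform on $\Omega$. By uniqueness the optimal density is even, so its mean field potential vanishes. Up to a constant factor, $z^{\rm opt}$ is then the fixed point of $z\mapsto(\mathsf G(1/\mathsf Gz))^{-r}$. Here $\mathsf G$ extends a function on $\Omega$ by zero and convolves it with the Gaussian density $\mathcal N(0,\epsilon)$.

For large $L$ we have $1/3\le\mathsf G1\le1$ on $\Omega$. By contraction, the iterates started from $1$ are bounded above and below and converge, uniformly in $L$. By induction and dominated convergence, each iterate tends to $1$ as the distance to $\pm L$ tends to infinity. The same therefore holds for the fixed point.

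Under $\pi^{\rm opt}$, the conditional laws of $y-x$ given $x$ or given $y$ are consequently dominated by a fixed multiple of $\mathcal N(0,\epsilon)$, and tend to $\mathcal N(0,\epsilon)$ away from the endpoints. Both marginals are comparable to the uniform law. For $v(y)=y$ we obtain $\langle v,Uv\rangle\to\epsilon$ and $\|Uv\|\to0$ as $L\to\infty$. By (19),

$$
\frac{\langle\mathcal Av,Uv\rangle}{\langle v,Uv\rangle}=r-r\frac{\|Uv\|^2}{\langle v,Uv\rangle}+\frac{hM}\sigma\langle v,Uv\rangle\ \longrightarrow\ r+(1-r)q .
$$

The operator $\mathcal A$ is symmetric for the nonnegative form $\langle\cdot,U\cdot\rangle$, so its spectral radius is at least this quotient. The spectral bound behind Theorem 4(iii) is thus attained in the limit.

## VI. Conclusions

The scaling iteration of [1] extends to the fully implicit McKean–Vlasov step at the cost of one more matrix-vector product per sweep. Convexity and contraction are both lost. Uniqueness and global linear convergence nevertheless hold up to a sharp step size, which on convex domains is independent of the regularization and the temperature. The reason is a Prékopa–Leindler inequality that the iteration itself propagates.

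The results concern a single proximal step, and for $\phi=0$ they do not improve the factor $r$. We have not optimized the mesh condition in Theorem 3(c) or the constant $\chi$. Extending Corollary 2 to internal energies other than the Boltzmann entropy is left open.
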